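# The Order of the Internal Model in Time-varying Optimization: Sharp Bounds for Nondegenerate Analytic Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— An algorithm that exactly tracks a time-varying optimizer must embed a model of the exosystem that drives the problem. We determine how large this model must be when the exosystem is known but possibly undetectable from the gradient. Suppose that the loss and the exosystem are analytic, the Hessian is nonsingular, and the exosystem has dimension $p$ and is Lyapunov stable. Then a Lipschitz algorithm with $2p$ states tracks locally, at any prescribed exponential rate and with finite gain from gradient noise. For every $p$, there is such a problem for which fewer states do not suffice. For strongly convex analytic losses and analytic exosystems on a compact forward-invariant set, chaotic ones included, $2p+4$ states give the same guarantees globally, and $2p+1$ are necessary in the worst case. For smooth data with nonsingular Hessian and a stable exosystem, we replace detectability by a condition that is necessary and sufficient for local tracking by a Lipschitz finite-memory algorithm.**

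## I. Introduction

Many engineering systems must follow the solution of an optimization problem whose parameters drift [1]. Methods designed for static problems generally lag behind this solution. The lag can be removed by building a model of the drift into the algorithm, as was shown for quadratic losses in [2].

Bianchin and Van Scoy developed this idea into an internal model principle for nonlinear problems, in discrete time [3] and in continuous time [4]. Their existence theorem [3, Thm. 3] assumes that the $p$-dimensional exosystem is exponentially detectable from the gradient, and their algorithm is a $p$-state observer. Detectability already fails for a sinusoid of unknown frequency, since the frequency is invisible at zero amplitude. The more recent linear synthesis [5] uses one pole per harmonic of a linear exosystem, so its order is finite only when the eigenvalues are roots of unity. The continuous-time nonlinear design [6] assumes an immersion condition of the type introduced in [7].

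The closest results without such assumptions come from output regulation. In continuous time, Marconi, Praly, and Isidori [8] construct a high-gain regulator of order $2p+2$, which is in general only continuous. A sufficient condition for it to be Lipschitz is given in [9], and its order is related to a local observability decomposition in [10]. In discrete time, the related observer [11] uses $p+1$ complex states per output, under invertibility and backward distinguishability. We know of no matching upper and lower bounds on the order in this literature.

This leads to two questions:

1) What takes the place of detectability in the existence theorem?
2) How many states does an algorithm need when detectability fails?

Our contributions are the following. The first three are local and assume a nonsingular Hessian and a Lyapunov stable exosystem, but not convexity.

1) For smooth data, we characterize when a Lipschitz finite-memory algorithm exists (Theorem 1). This contains the nonsingular case of [3, Thm. 3].
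2) For analytic data, a Lipschitz algorithm with $2p$ states always exists. It has any prescribed rate and a finite noise gain (Theorem 2).
3) The number $2p$ is optimal for every $p$. For $p\ge2$, it is optimal even among continuous algorithms that only converge uniformly without noise (Theorem 3).
4) For strongly convex analytic problems, we also remove stability and locality. On a compact forward-invariant set, the worst-case order lies between $2p+1$ and $2p+4$ (Theorems 3 and 4).

Several ideas in the proofs are borrowed. Ascending chains of ideals were applied to observability in [12], [13]. Linear filters with generic poles come from [14], [15]. Projection away from secants is due to Whitney, and a bi-Lipschitz form appears in [16]. The lower bounds use the Borsuk–Ulam theorem as in the theory of nonlinear widths [17], together with the complexes of van Kampen and Flores [18].

We formulate the problem in §II and treat finite-memory algorithms in §III. The minimal order is found in §IV, and the global problem is studied in §V. Examples follow in §VI, and §VII concludes.

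## II. Problem setting

Consider the problem

$$\min_{x\in\mathbb R^n} f(x,\theta_k),\qquad \theta_{k+1}=s(\theta_k),\tag{1}$$

where $\Theta\subseteq\mathbb R^p$ is open, and $f:\mathbb R^n\times\Theta\to\mathbb R$ and $s:\Theta\to\Theta$ are smooth. The designer knows $f$ and $s$, but not $\theta_0$.

We write $g=\nabla_xf$, and $\theta^{(i)}$ for the $i$th entry of $\theta$. The standard basis vectors are $\mathbf 1_i$. For a map $\phi$ of the parameter, $\Delta\phi:=\phi(\theta)-\phi(\theta')$.

### A. Standing assumptions

**Assumption 1** (Nondegenerate critical point). We have $0\in\Theta$ and $g(0,0)=0$, and $R:=\nabla_{xx}f(0,0)$ is invertible. □

**Assumption 2** (Stable exosystem). The origin is a Lyapunov stable fixed point of $s$. □

**Assumption 3** (Analytic data). The maps $f$ and $s$ are real analytic. □

Invertibility of $R$ and analyticity are not assumed in [3]. We show in §VI that neither can be deleted from Theorem 2.

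By the implicit function theorem, near the origin there is a unique smooth map $H$ with $H(0)=0$ and $g(H(\theta),\theta)=0$. It is analytic under Assumption 3. By continuity of the Hessian, for each $\gamma>0$ there are $r>0$ and a neighborhood $U$ of the origin such that

$$|x-R^{-1}g(x,\theta)-H(\theta)|\le\gamma|x-H(\theta)|\quad\text{if }\theta\in U,\ |x-H(\theta)|\le r.\tag{2}$$

We collect $N$ consecutive critical points in the vector

$$\xi_N:=(H,\ H\circ s,\ \dots,\ H\circ s^{N-1}).$$

### B. Algorithm structure

We use the algorithm class of [3], with noise $w_k$ added to the gradient:

$$z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k),\qquad y_k=g(x_k,\theta_k)+w_k.\tag{3}$$

The state lies in an open set $\mathcal Z\subseteq\mathbb R^{n_c}$, and $n_c$ is the *order*. The algorithm is called *continuous* if $F_c$ and $G_c$ are continuous, and *Lipschitz* if they are locally Lipschitz. The tracking error is $e_k:=x_k-H(\theta_k)$.

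**Definition 1.** Algorithm (3) *tracks asymptotically* if, for $w\equiv0$, we have $e_k\to0$ for all $(z_0,\theta_0)$ near the origin. Given $z_0$ and $K\subseteq\Theta$, it

- *tracks uniformly on $K$* if, for $w\equiv0$, we have $\sup_{\theta_0\in K}|e_k|\to0$;
- *tracks robustly on $K$ with rate $\rho\in(0,1)$* if there are $c,\bar w>0$ such that, for all $\theta_0\in K$ and $\sup_k|w_k|\le\bar w$, the state stays in a fixed compact subset of $\mathcal Z$ and

$$|e_k|\le c\rho^k+c\sum_{j<k}\rho^{k-j}|w_j|\qquad\text{for all }k\ge0.\tag{4}$$

□

**Problem 1** (Minimal-order problem). Find the least order that, for every problem with a $p$-dimensional exosystem satisfying Assumptions 1–3, permits robust tracking near the origin by a Lipschitz algorithm. □

### C. Mathematical tools

We use four classical facts.

**(F1)** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun [19]). Hence, if $|\Delta b|\le c|\Delta a|$ for all pairs in a set, then $b=D\circ a$ on that set for a globally $c$-Lipschitz map $D$.

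**(F2)** The ring of real-analytic germs at a point, or along a finite union of compact boxes, is Noetherian (Frisch [20]). In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal satisfies $J=\bigcap_r(J+\mathfrak m^r)$ (Krull).

**(F3)** A bounded subanalytic set $\Gamma$ is a finite union of connected analytic submanifolds that are subanalytic. Its closure, affine slices, and projections are subanalytic, of no larger dimension. If $\Gamma\neq\emptyset$, then $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$, where $\dim\emptyset=-1$ [21].

**(F4)** A continuous map from a sphere centered at the origin of $\mathbb R^d$ into $\mathbb R^{d-1}$ takes equal values at some pair $\pm v$ (Borsuk–Ulam [18]).

## III. The finite-memory problem

We first leave the order unrestricted and consider *finite-memory* algorithms

$$x_k=\Phi(x_{k-N},y_{k-N},\dots,x_{k-1},y_{k-1}),\tag{5}$$

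where $\Phi$ is Lipschitz and $\Phi(0)=0$. These have the form (3), with the argument of $\Phi$ as the state. As in [3], $\Omega(\Theta_\circ)$ denotes the set of limit points of exosystem trajectories that start in $\Theta_\circ$.

**Theorem 1** (Existence of finite-memory algorithms). Let Assumptions 1 and 2 hold. Some algorithm (5) tracks asymptotically if and only if there are $N$, $c$, and a neighborhood $\Theta_\circ$ of the origin such that

$$|\Delta(H\circ s^N)|\le c\,|\Delta\xi_N|\qquad\text{for all }\theta,\theta'\in\Omega(\Theta_\circ).\tag{6}$$

□

*Proof.* (Only if) Take $\Theta_\circ$ small, and let $\theta_{k_i}\to\theta$ along a trajectory starting in $\Theta_\circ$. Since $e_k\to0$ and $y_k\to0$, passing to the limit in (5) at the times $k_i+N$ gives

$$H(s^N(\theta))=\Phi\big(H(\theta),0,\dots,H(s^{N-1}(\theta)),0\big).$$

Now (6) follows because $\Phi$ is Lipschitz.

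(If) By (F1), $H\circ s^N=\Pi\circ\xi_N$ on $\Omega(\Theta_\circ)$ for some Lipschitz $\Pi$. This set contains the origin, so $\Pi(0)=0$. Put $u_j=x_j-R^{-1}y_j$ and $x_k=\Pi(u_{k-N},\dots,u_{k-1})$.

Take $\gamma$ small in (2). For $k\ge N$, as long as the earlier errors are at most $r$,

$$|e_k|\le\tfrac12\max_{k-N\le j<k}|e_j|+d(\theta_{k-N}),\qquad d:=|H\circ s^N-\Pi\circ\xi_N|.$$

For small $(z_0,\theta_0)$, the first $N$ errors are at most $r$, and Assumption 2 gives $\theta_k\in U$ and $d(\theta_k)\le r/2$ for all $k$. Thus $|e_k|\le r$ for all $k$. The continuous function $d$ vanishes at every limit point of $\theta_k$, so $d(\theta_k)\to0$. Hence $\limsup|e_k|\le\frac12\limsup|e_k|$, and $e_k\to0$. □

Condition (6) says that the next critical point can be predicted from the previous ones. It does not require that $\theta$ can be recovered.

**Remark 1** (The detectable case). The detectability assumption of [3] amounts to detectability of the pair $Q=\partial_\theta g(0,0)$, $S=Ds(0)$ [3, Lem. 4]. Since $DH(0)=-R^{-1}Q$, it makes $D\xi_p(0)$ injective on the center subspace of $S$. For small $\Theta_\circ$, the set $\Omega(\Theta_\circ)$ lies in a $C^1$ center manifold tangent to that subspace [22]. On this set $|\theta-\theta'|\le c|\Delta\xi_p|$, which implies (6) with $N=p$. □

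## IV. The minimal-order problem

Theorem 1 gives no control on $N$. We now show that the answer to Problem 1 is $2p$, regardless of $N$ and $n$.

### A. Design with $2p$ states

The first lemma shows that differences of critical trajectories obey a nearly constant, observable linear recursion.

**Lemma 1** (Incremental model). Let Assumptions 1–3 hold. There are $N\ge p$ and an analytic matrix function $M$ such that $\xi:=\xi_N$ satisfies

$$\Delta(\xi\circ s)=M(\theta,\theta')\,\Delta\xi\tag{7}$$

near the origin. With $M_0:=M(0,0)$ and $C:=[I\ 0\ \cdots\ 0]$, the pair $(C,M_0)$ is observable. □

*Proof.* In the ring of analytic germs in $(\theta,\theta')$ at the origin, the entries of $\Delta\xi_N$ generate an ideal that increases with $N$. By (F2), this chain is eventually constant. So, for some $N\ge p$ and analytic matrices $L_j$,

$$\Delta(H\circ s^N)=\sum_{j<N}L_j(\theta,\theta')\,\Delta(H\circ s^j).$$

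Let $M$ be the block companion matrix with last block row $[L_0\ \cdots\ L_{N-1}]$. Then (7) holds. For $j<N$, the matrix $CM_0^j$ extracts block $j$ of a vector, which proves observability. □

Let $\mathcal D$ be the set of limits of $\Delta\xi/|\Delta\xi|$ along sequences $(\theta,\theta')\to0$ with $\Delta\xi\ne0$. The next lemma compresses the model while keeping all these directions visible.

**Lemma 2** (Compression). In the setting of Lemma 1, for each $\bar\lambda>0$ there are matrices $A,B,T$ with $2p$ rows such that

$$TM_0=AT+BC,\qquad\|A\|\le\bar\lambda,\qquad Tv\ne0\ \text{ for all }v\in\mathcal D.\tag{8}$$

Moreover, there is $a>0$ with $|T\Delta\xi|\ge a|\Delta\xi|$ for all $\theta,\theta'$ near the origin. □

*Proof.* Let $\Gamma$ be the graph of $\Delta\xi/|\Delta\xi|$ over the pairs in a small ball for which $\Delta\xi\neq0$. It is bounded and subanalytic, of dimension at most $2p$. The slice of $\overline\Gamma$ over $(0,0)$ is $\mathcal D$, and it is disjoint from $\Gamma$. By (F3), $\mathcal D$ is compact and subanalytic, with

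$$\dim\mathcal D\le2p-1.$$

Consider row vectors

$$t=b^{\mathsf T}C(M_0-\lambda I)^{-1},\qquad b\in\mathbb R^n,\quad\lambda\in(0,\bar\lambda)\setminus\operatorname{spec}M_0.$$

Each satisfies $tM_0=\lambda t+b^{\mathsf T}C$. For $v\ne0$, observability implies that the rational function $\lambda\mapsto C(M_0-\lambda I)^{-1}v$ is not identically zero. Given finitely many nonzero vectors, we can therefore choose $\lambda$, and then $b$, so that $t$ annihilates none of them.

Set $\mathcal D_0=\mathcal D$. Given $\mathcal D_{i-1}$, decompose it as in (F3), pick a point in each piece, and choose a row $t_i$ that annihilates none of these points. Let $\mathcal D_i=\mathcal D_{i-1}\cap\ker t_i$. A nonzero analytic function on a connected manifold has a zero set of lower dimension. Hence $\dim\mathcal D_i\le2p-1-i$, and $\mathcal D_{2p}$ is empty.

Let $T$ and $B$ have rows $t_i$ and $b_i^{\mathsf T}$, and let $A=\operatorname{diag}(\lambda_i)$. This gives (8). If the last claim failed, some sequence of pairs tending to zero would satisfy $|T\Delta\xi|/|\Delta\xi|\to0$. A subsequence would produce $v\in\mathcal D$ with $Tv=0$. □

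**Theorem 2** ($2p$ states suffice). Let Assumptions 1–3 hold, and let $\rho\in(0,1)$. There is an algorithm (3) of order $2p$, with globally Lipschitz $F_c$ and $G_c$, that tracks robustly with rate $\rho$ on a neighborhood of the origin, from every small $z_0$. Moreover, there is an analytic map $\sigma$ with $\sigma(0)=0$ such that, near the origin,

$$\sigma(s(\theta))=F_c(\sigma(\theta),0),\qquad g(G_c(\sigma(\theta)),\theta)=0.\tag{9}$$

□

*Proof.* Apply Lemma 2 with $\bar\lambda=\rho/3$, and set $\sigma=T\xi$. Define

$$\pi:=\sigma\circ s-A\sigma-BH=T(\xi\circ s-M_0\xi).$$

By (7), $\Delta\pi=T(M-M_0)\Delta\xi$. Since $M$ is continuous and $|\Delta\xi|\le|\Delta\sigma|/a$, on a small ball $U$ we have

$$|\Delta H|\le\tfrac1a|\Delta\sigma|,\qquad|\Delta\pi|\le\tfrac\rho3|\Delta\sigma|.$$

By (F1), $H=G_c\circ\sigma$ and $\pi=P\circ\sigma$ on $U$, where $G_c$ and $P$ have global Lipschitz constants $1/a$ and $\rho/3$. Define

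$$F_c(z,y)=Az+P(z)+B\big(G_c(z)-R^{-1}y\big).\tag{10}$$

Then (9) holds. The state error $\tilde z_k=z_k-\sigma(\theta_k)$ satisfies $|e_k|\le|\tilde z_k|/a$ and

$$\tilde z_{k+1}=A\tilde z_k+P(z_k)-P(\sigma(\theta_k))+B\big(x_k-R^{-1}g(x_k,\theta_k)-H(\theta_k)\big)-BR^{-1}w_k.$$

Use (2) with $\gamma\|B\|\le a\rho/3$, shrinking $U$ if necessary. Whenever $\theta_k\in U$ and $|\tilde z_k|\le ar$, we obtain

$$|\tilde z_{k+1}|\le\rho|\tilde z_k|+\|BR^{-1}\|\,|w_k|.\tag{11}$$

For small $(z_0,\theta_0)$, we have $|\tilde z_0|\le ar$ and $\theta_k\in U$ for all $k$. If $\|BR^{-1}\|\bar w\le(1-\rho)ar$, then (11) preserves the bound $|\tilde z_k|\le ar$. Iterating (11) gives (4). □

Equations (9) are the internal model equations of [3, Thm. 2]. They are solved here with no detectability or invertibility assumption on the exosystem. The construction is summarized below.

**Algorithm 1: Design with $2p$ states**

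**Data:** $s$, $H$, $R$, and a rate $\rho$

1. Find $\xi$ and $M_0$ as in Lemma 1.
2. Choose $A,B,T$ as in Lemma 2 with $\bar\lambda=\rho/3$, and set $\sigma\leftarrow T\xi$.
3. Extend $\sigma(\theta)\mapsto H(\theta)$ and $\sigma(\theta)\mapsto\pi(\theta)$, for small $\theta$, to maps $G_c$ and $P$ by (F1).
4. Define $F_c$ by (10).

**Result:** $F_c$, $G_c$, and $n_c=2p$

**Remark 2** (Problem-dependent order). The proof needs only $\dim\mathcal D+1$ states. If $(Q,S)$ is observable, then $\xi$ is an immersion and $\mathcal D$ is a sphere of dimension $p-1$. We then recover the order $p$ of [3]. □

### B. Fundamental limitations

Let $Y\subset\mathbb R^3$ be the union of the three nonnegative coordinate half-axes, and let $J_q=\{\eta\in Y^q:|\eta|_1=1\}$. This is a van Kampen–Flores complex. Part (a) below is the classical obstruction to embedding it, and part (b) places it among the values of a polynomial map.

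**Lemma 3** (Polynomial obstructions). Let $q\ge2$.

(a) There is a continuous $\beta:\mathbb R^{2q}\to Y^q$ with $\beta(0)=0$ such that, for $v\neq0$, the vectors $\beta(v)$ and $\beta(-v)$ have disjoint supports and are not both zero.

(b) There are a polynomial map $P_q$ on $\mathbb R^{q-1}$, a closed ball $K_q\subset\mathbb R^{q-1}$, and a continuous injection $\iota_q:J_q\to P_q(K_q)$. □

*Proof.* (a) For $v\in\mathbb R^2$, put $\ell=(v^{(1)},v^{(2)},-v^{(1)}-v^{(2)})$ and

$$\beta_i(v)=\max\{0,\ \ell_i-\max\nolimits_{j\ne i}\ell_j\},\qquad i=1,2,3.$$

Then $\beta_i(v)>0$ exactly when $\ell_i$ is the unique largest entry, and $\beta_i(-v)>0$ exactly when it is the unique smallest entry. For $v\ne0$, at least one such entry exists. Apply this map to each of the $q$ pairs of coordinates.

(b) The set $J_2$ is the graph $K_{3,3}$. Label its vertices by distinct real numbers, and take a walk $\nu_0,\dots,\nu_l$ that traverses every edge. Choose a polynomial $\phi$ with $\phi(j)=\nu_j$, and set

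$$\omega(\tau)=\prod_{j=0}^l(\tau-j),\qquad P_2(\tau)=\big(\phi(\tau),\ \omega(\tau),\ \tau\omega(\tau)\big).$$

This map identifies two distinct points only if they are integers at which the walk visits the same vertex. Sending each edge to the image of one interval $[j,j+1]$ that traverses it defines $\iota_2$.

For the induction step, set

$$r(\tau)=1-(\tau^2-1)^2,\qquad P_{q+1}(u,\tau)=\big(r(\tau),\ \tau(\tau^2-1),\ r(\tau)P_q(u)\big).$$

Given $r\in[0,1]$, put $\kappa=\sqrt{1-r}$. The equation $r(\tau)=r$ has the solutions $-\sqrt{1+\kappa}$, $\sqrt{1-\kappa}$, and $\sqrt{1+\kappa}$. At these points, the second entry of $P_{q+1}$ equals

$$\gamma_1(r)=-\kappa\sqrt{1+\kappa},\qquad\gamma_2(r)=-\kappa\sqrt{1-\kappa},\qquad\gamma_3(r)=\kappa\sqrt{1+\kappa}.$$

These values are distinct for $r<1$ and vanish for $r=1$. Every point of $J_{q+1}$ has the form $(r\eta,(1-r)\mathbf 1_i)$ with $\eta\in J_q$. Sending it to $(r,\gamma_i(r),r\iota_q(\eta))$ is therefore a well-defined continuous injection into $P_{q+1}(K_q\times[-\sqrt2,\sqrt2])$. □

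**Theorem 3** ($2p$ states are necessary). In each statement below, $f(x,\theta)=\frac12|x-H(\theta)|^2$ with $H$ polynomial, and $s$ is linear and orthogonal.

(i) For every $p\ge1$, there is such a problem, with $n=1$ and $H(0)=0$, for which every Lipschitz algorithm that tracks robustly on a neighborhood of the origin has $n_c\ge2p$.

(ii) For every $p\ge2$, there is such a problem, with $H(0)=0$, for which every continuous algorithm that tracks uniformly on a neighborhood of the origin has $n_c\ge2p$.

(iii) For every $p\ge1$, there are such a problem and a closed invariant ball $K$ for which every continuous algorithm that tracks uniformly on $K$ has $n_c\ge2p+1$. □

*Proof.* (i) Take

$$s(\theta)=(\theta^{(2)},\dots,\theta^{(p)},-\theta^{(1)}),\qquad H(\theta)=(\theta^{(1)})^2+(\theta^{(1)})^3.$$

If $\theta_0=(t_1,\dots,t_p)$, then $H(\theta_k)$ has period $2p$. One period consists of the numbers $t_i^2+t_i^3$, followed by the numbers $t_i^2-t_i^3$.

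Let $v=(a,b)\in\mathbb R^p\times\mathbb R^p$ range over the sphere $|v|=r$, with $r$ small, and put

$$\tau_i=|b_i|^{2/3}+|a_i|+a_i\ge0.$$

Let $h_k(v)$ be the $2p$-periodic sequence whose first period is $(\tau+b,\tau-b)$. It depends continuously on $v$. Over one period,

$$h(v)-h(-v)=2(a+b,\ a-b),\qquad|h(v)-h(-v)|=2\sqrt2\,r.\tag{12}$$

Each such sequence is close to a critical trajectory. Indeed, let $t_i=\pm\sqrt{\tau_i}$ have the sign of $b_i$, with either sign if $b_i=0$. Then $t_i^2=\tau_i=O(r^{2/3})$, and the mean value theorem gives

$$|t_i^3-b_i|=\tau_i^{3/2}-(|b_i|^{2/3})^{3/2}\le3\sqrt{\tau_i}\,|a_i|=O(r^{4/3}).$$

Run the algorithm with the feedback $y_k=x_k-h_k(v)$. The resulting state $z_k(v)$ is continuous in $v$. This is also a run of (3) with $\theta_0=(t_1,\dots,t_p)$ and noise of size $O(r^{4/3})$, which is admissible for small $r$. Choose a multiple $k$ of $2p$ with $\rho^k\le r^{4/3}$. By (4), $y_j(v)=O(r^{4/3})$ for all $j\ge k$, uniformly in $v$.

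Suppose that $n_c<2p$. By (F4), $z_k(v)=z_k(-v)$ for some $v$. The maps $F_c$ and $G_c$ are Lipschitz on the compact sets visited, with constants independent of $r$. Hence $x_j(v)-x_j(-v)=O(r^{4/3})$ for $k\le j<k+2p$. Since $h_j=x_j-y_j$, this contradicts (12) for small $r$.

(ii) Let $s$ be the identity. Write $\theta=(u,t)\in\mathbb R^{p-1}\times\mathbb R$, and set $H(u,t)=t^d(1,P_p(u/t))$ with $d>\deg P_p$. This is a polynomial that vanishes at the origin.

The map $\eta\mapsto|\eta|_1(1,\iota_p(\eta/|\eta|_1))$, with $0\mapsto0$, is continuous and injective on $Y^p$. For any neighborhood $U$ of the origin, it sends all small $\eta$ into $H(U)$. Composing it with $\beta$ gives a continuous map $h$ from a small sphere in $\mathbb R^{2p}$ into $H(U)$, with $\min_v|h(v)-h(-v)|>0$.

Consider the noise-free run whose minimizer is $h(v)$. If $n_c<2p$, then for every $k$, (F4) gives $v$ with $z_k(v)=z_k(-v)$. The two runs share $x_k$, so one has error at least $\frac12\min_v|h(v)-h(-v)|$. This rules out uniform tracking.

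(iii) Let $s$ be the identity, $H=P_{p+1}$, and $K=K_{p+1}$. For $\eta\in J_{p+1}$, let $z_k(\eta)$ be the state in the run whose minimizer is $\iota_{p+1}(\eta)$. The map

$$\eta\mapsto|\eta|_1\big(1,z_k(\eta/|\eta|_1)\big),\qquad 0\mapsto 0,$$

is continuous from $Y^{p+1}$ to $\mathbb R^{n_c+1}$. If $n_c\le2p$, compose it with $\beta$ and apply (F4) in $\mathbb R^{2p+2}$. For every $k$, this gives two points of $J_{p+1}$ with disjoint supports and the same $z_k$. By compactness, the minimizers belonging to such points are a positive distance apart, uniformly in $k$. We conclude as in (ii). □

Theorems 2 and 3(i) solve Problem 1. Relative to the $p$-state observer of [3], giving up detectability doubles the worst-case order.

## V. The global problem

We now replace Assumptions 1 and 2 by the following.

**Assumption 4** (Global setting). There is $\mu>0$ with $\nabla_{xx}f\succeq\mu I$ on $\mathbb R^n\times\Theta$, and $K\subset\Theta$ is compact with $s(K)\subseteq K$. □

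Under Assumptions 3 and 4, the minimizer $H$ and the Hessian $R(\theta):=\nabla_{xx}f(H(\theta),\theta)$ are analytic on $\Theta$. Estimate (2) is no longer available, because $R(\theta_k)$ is unknown and may vary widely. The algorithm will learn it by probing, with an amplitude proportional to the current error.

Fix a closed ball $X$ whose interior contains $H(K)$, and a finite union $K'$ of compact boxes with $K\subseteq K'\subset\Theta$. Consider maps of $(\theta,t)$ that are analytic near $K'\times[0,1]$. We say that $a$ *determines* $b$ if, for some $c$,

$$|b(\theta,t)-b(\theta',t)|\le c\,|a(\theta,t)-a(\theta',t)|\qquad\text{for all }\theta,\theta'\in K,\ t\in[0,1].$$

Both maps are Lipschitz in $t$, so (F1) then gives $b=D(a,t)$ with $D$ globally Lipschitz. We call $D$ a *decoder*. By projecting onto a ball, we take every decoder to be bounded, and every decoder of a minimizer to have values in $X$.

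**Lemma 4** (Decoders). Let Assumptions 3 and 4 hold.

(a) For each analytic map $\phi$ on $\Theta$, there is $N$ such that any $N$ consecutive values of $\phi(\theta_k)$ determine each later value.

(b) There are $q_1,\dots,q_l\in X$ such that $(g(q_i,\cdot))_{i\le l}$ determines $H$.

(c) For each analytic $\psi(\theta,t)$ and almost every matrix $B$ with $2p+2$ rows, $B\psi$ determines $\psi$. □

*Proof.* (a) By (F2) on $K'\times K'$, the entries of $\Delta(\phi\circ s^j)$, $j\ge0$, generate the same ideal as those with $j<N$, for some $N$. The coefficients in each resulting linear relation are bounded on $K\times K$. This proves the claim for the first $N$ values, and $s(K)\subseteq K$ gives it for the others.

(b) By (F2), the ideal generated by the entries of $\Delta g(x,\cdot)$, $x\in X$, is generated by those at finitely many points $q_i$. Fix $q\in H(K)$ and a point of $K\times K$. Let $J$ be the ideal that they generate in the local ring $\mathcal O$ at that point.

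For each $r$, the entries of $\Delta g(x,\cdot)$ have zero image in the finite-dimensional space $\mathcal O/(J+\mathfrak m^r)$, for all $x\in X$. The same therefore holds for their $x$-derivatives at $q$. By Krull's theorem, these derivatives lie in $J$.

Now expand in powers of $x-q$, and apply Krull's theorem in the local ring of the variables $(x,\theta,\theta')$. This shows that the entries of $\Delta g$ belong to the ideal generated there by $J$. By compactness,

$$|\Delta g(x,\cdot)|\le c\sum_i|\Delta g(q_i,\cdot)|\qquad\text{on }H(K)\times K\times K.$$

At $x=H(\theta')$, strong convexity bounds the left side below by $\mu|\Delta H|$.

(c) Normalize the nonzero differences $\psi(\theta,t)-\psi(\theta',t)$ over $K'\times K'\times[0,1]$, and let $\mathcal S$ be the closure of the resulting set. By (F3), $\mathcal S$ is a finite union of manifolds of dimension at most $2p+1$. Over each of them, the pairs $(B,v)$ with $Bv=0$ form a manifold of smaller dimension than the space of matrices. Its projection to that space has measure zero. For all other $B$, compactness gives $\min_{v\in\mathcal S}|Bv|>0$. □

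**Theorem 4** (Global tracking with $2p+4$ states). Let Assumptions 3 and 4 hold, and let $\rho\in(0,1)$. There is a Lipschitz algorithm of order $2p+4$, one state of which is a cyclic counter, that tracks robustly on $K$ with rate $\rho$. The bound (4) holds with a single constant $c$ for all $z_0\in\mathcal Z$, all $\theta_0\in K$, and all noise sequences. □

*Proof.* **Setup.** Choose $N$ so that Lemma 4(a) applies to $H$, to each $g(q_i,\cdot)$, and to each column of $R(\cdot)$. Put $\xi=\xi_N$ and $\chi=(R\circ s^j)_{j<N}$, viewed as a vector, and write $h_j=H(\theta_j)$. A *window* consists of $N$ steps, and a *cycle* of $L=(l+n+3)N$ steps.

The state consists of a register $\zeta\in\mathbb R^{2p+2}$, a scalar $m$, and a counter modulo $L$. The counter ranges over small disjoint open intervals around $0,\dots,L-1$ and is read by rounding. Operations between windows are merged into the preceding update.

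We say that the register *stores $\psi$ with error $\eta$* if $\zeta=B\psi+\eta$. Here $B$ has one block of columns for each component of $\psi$, and a window of minimizers always uses the same block $B_0$. To *append* a measured vector is to add its product with the corresponding block to $\zeta$.

The design parameters are $\alpha\in\{\frac12,\frac13,\dots\}$, $\kappa\ge1$, and $\epsilon>0$. Over all their values, only countably many maps $\psi$ occur below. We therefore fix the blocks first, so that Lemma 4(c) holds for all of these maps. Constants $c$ are independent of the design parameters, constants $c_\alpha$ may depend on $\alpha$, and constants $c'$ may depend on all three.

A cycle has a coarse stage followed by a fine stage. At the start of each stage, the register stores $\xi$ evaluated at the current parameter. Let $E$ be the norm of its error at the start of the cycle, and let $W$ be the largest noise norm in the cycle.

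**Step 1: measuring the error.** Both stages begin with the following window. Decode $\xi$, query its $N$ components in turn, and accumulate $m=\max_j|y_j|$. Then replace $\zeta$ by $B_0$ times the decoded vector.

If the stage begins with error norm $E_{\rm in}$, Lipschitz continuity and strong convexity give

$$m\le c(E_{\rm in}+W),\qquad|\eta|\le c(m+W).\tag{13}$$

The value of $m$ is held for the rest of the stage.

**Step 2: the coarse stage.** Let $\lambda$ and $t$ be the projections of $m/\epsilon-1$ and $m/\epsilon-2$ onto $[0,1]$. Thus $t>0$ implies $\lambda=1$.

Multiply $\zeta$ by $1-t$. For each $i\le l$, spend one window querying

$$x_j=(1-\lambda)\hat h_j+\lambda q_i$$

and appending $ty_j$. Here $\hat h_j$ is decoded as if the register still stored $\xi$, which it does when $t=0$. The query error is at most $c(m+W)$ if $\lambda=0$. Otherwise $m>\epsilon$, and it is at most $\operatorname{diam}X\le c'm$.

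The register now stores $(1-t)\xi$ and the values $tg(q_i,\theta_j)$ from these windows, with error at most $c((1-t)m+W)$. Since $\max\{t,1-t\}\ge\frac12$, Lemma 4(a) and (b) show that these data determine $\xi$ at the current parameter. Decode that vector and store it.

We have $(1-t)m\le\min\{m,3\epsilon\}$, so the stage ends with error at most $c(\min\{E,\epsilon\}+W)$. By (13), the value of $m$ measured in the fine stage satisfies

$$m\le c_1(\min\{E,\epsilon\}+W),\tag{14}$$

where $c_1\ge1$ is independent of the design parameters. Set $\epsilon=1/(2c_1\kappa^2)$.

**Step 3: learning the Hessian.** In the fine stage, let $\delta$ be the projection of $\kappa m$ onto $[0,1]$, and put $V=m+W+\delta^2$.

For each $i\le n$, spend one window querying $x_j=\hat h_j+\delta\mathbf 1_i$ and appending $y_j$. We regard $y_j$ as a measurement of $\delta R(\theta_j)\mathbf 1_i$. The stored map always includes $\xi$, so $\hat h_j$ can be decoded from $(\zeta,\delta)$ with error at most $c|\eta|$. Taylor's formula gives

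$$|y_j-\delta R(\theta_j)\mathbf 1_i|\le c(|\eta|+\delta^2+W).$$

By (13) and induction, $|\eta|\le cV$ throughout these windows. By Lemma 4(a), the stored data determine $(\xi,\delta\chi)$ at the current parameter. Decode this pair and store it, again with error at most $cV$.

**Step 4: refining the estimate.** Index the last window by $j=0,\dots,N-1$, and first multiply $\zeta$ by $\alpha$. Before step $j$, the register will store

$$(h_0,\dots,h_{j-1},\ \alpha h_j,\dots,\alpha h_{N-1},\ \alpha\delta\chi).\tag{15}$$

This map determines $h_j$ and $\delta R(\theta_j)^{-1}$. Decode them as $x_j$ and $S_j$, with errors at most $c_\alpha|\eta|$. Project $S_j$ onto the Frobenius ball of radius $\delta\sqrt n/\mu$, which contains the true value.

Query $x_j$, let $\bar y_j$ be the projection of $y_j$ onto the ball of radius $\delta$, and set

$$u_j=x_j-S_j\bar y_j/\delta\qquad(u_j=x_j\text{ if }\delta=0).$$

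This operation is Lipschitz. The projections are jointly Lipschitz in the point and the radius, and $S\bar y/\delta$ has bounded derivatives on the convex cone $\|S\|_F\le\delta\sqrt n/\mu$, $|\bar y|\le\delta$.

Add $(1-\alpha)u_j$ to the component that holds $\alpha h_j$, using the corresponding columns of $B_0$. This produces (15) with $j+1$ in place of $j$, and increases the error by at most $c|u_j-h_j|$. Since

$$|u_j-h_j|\le|e_j|+c|y_j|\le c_\alpha(|\eta|+W),$$

we have $|\eta|\le c_\alpha V$ throughout the window.

At the end, the register stores $(\xi,t\chi)$ with $t=\alpha\delta$. The decoder of this map does not depend on $\alpha$. Use it to store $\xi$ at the new current parameter. The next cycle then starts with error

$$E^+\le c\,\alpha V+c\max_j|u_j-h_j|.\tag{16}$$

**Step 5: contraction.** Suppose first that $m\le2c_1W$. Since $\delta^2\le\kappa m$, we get $V\le c'W$, and so $E^+\le c'W$.

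Suppose instead that $m>2c_1W$. Then (14) gives $m\le2c_1\epsilon=\kappa^{-2}$. Hence $\delta=\kappa m$, $\delta^2\le m$, and $V\le3m$. In the last window,

$$|e_j|+|y_j|\le c_\alpha m,\qquad\|S_j/\delta-R(\theta_j)^{-1}\|\le c_\alpha/\kappa.$$

For $\kappa\ge c_\alpha$, it follows that $\bar y_j=y_j$. Since $y_j=R(\theta_j)e_j+O(|e_j|^2+W)$ and $m^2\le m/\kappa$,

$$|u_j-h_j|\le c_\alpha m/\kappa+cW.$$

By (14) and (16), in both cases

$$E^+\le(c\,\alpha+c_\alpha/\kappa)E+c'W.$$

The cycle length $L$ does not depend on the design parameters. Choose $\alpha$, and then $\kappa$, so that $E^+\le\rho^LE+c'W$.

Every query in the cycle has error at most $c'(E+W)$. By causality, only the noise that precedes the query needs to be counted in $W$. From any initial state, all queries lie within distance one of $X$, and a cycle ends within $L$ steps with the register in a fixed bounded set. Iterating over the later cycles gives (4). All updates are locally Lipschitz, and the state is bounded when the noise is. □

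By Theorem 3(iii), this order is within three of the best possible. The exosystem may be chaotic or noninvertible.

## VI. Examples

We close with three examples that explain the hypotheses of Theorem 2.

**Example 1** (Unknown frequency; differentiable algorithms fail). Let $f=\frac12(x-\theta^{(1)})^2$. Let $s$ rotate $(\theta^{(1)},\theta^{(2)})$ by the angle $\omega+\theta^{(3)}$ and keep $\theta^{(3)}$ fixed. This exosystem is not detectable, but Theorem 2 gives a six-state algorithm whose rate and noise gain do not deteriorate as the amplitude tends to zero.

No $C^1$ algorithm with an exponentially stable closed-loop equilibrium at the origin, as assumed in [3, Thm. 2], can track asymptotically. To see this, let $\bar A$ be its Schur closed-loop Jacobian, and put $\bar B=\partial_yF_c(0,0)$ and $\bar C=DG_c(0)$. For $z_0=0$ and $\theta_0=(t,0,\nu)$, stability gives $e_k=t\bar e_k+o(t)$ uniformly in $k$. Here $\bar e_k$ is the error of the linearized loop driven by $\cos(k(\omega+\nu))$.

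Tracking forces $\bar e_k\to0$. Thus the rational function $1+\bar C(\lambda I-\bar A)^{-1}\bar B$ vanishes at $\lambda=e^{\mathrm i(\omega+\nu)}$ for all small $\nu$. This is impossible, because it tends to one at infinity. □

**Example 2** (Smooth data do not suffice). Write $\theta=(a,b)$, and let

$$s(a,b)=(a+a(b^2-a^2),\ b),\qquad f=\tfrac12\big(x-\phi(2a^2-b^2)\big)^2,$$

where $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise. Small squares centered at the origin are forward invariant, so Assumptions 1 and 2 hold.

Fix a small $b>0$. The first component of $s$ is an increasing bijection of $(0,b)$ that moves points to the right. For every $k\ge1$, some trajectory therefore reaches $a=b/\sqrt2$ at time $k-1$. Its minimizer is zero before time $k$, and at time $k$ equals a positive number independent of $k$. No algorithm can distinguish it from the trajectory $a\equiv0$ before choosing $x_k$. Uniform tracking is thus impossible at any order. □

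**Example 3** (A singular Hessian). Let $f=\frac14(x-\theta)^4$, let $s$ be the identity, and suppose that (4) holds. The noise-free run for $\theta=0$ has $x_k\to0$. For small $t\neq0$, it is also a run for $\theta=t$ with the admissible noise $w_k=x_k^3-(x_k-t)^3$, which tends to $t^3$. Then (4) gives $|t|\le c|t|^3/(1-\rho)$, which fails as $t\to0$. □

## VII. Conclusions

For analytic problems with a nonsingular Hessian and a stable exosystem, detectability is not needed for robust local tracking, and the worst-case order of a Lipschitz algorithm is exactly $2p$. For strongly convex analytic problems on compact forward-invariant sets, it lies between $2p+1$ and $2p+4$. The exact global value remains open, as does the least order for an individual problem. Our designs rely on Lipschitz extensions, and we have not bounded their computational cost or the growth of the noise gain as $\rho\to0$.
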